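# $L_{2/3}$ regularization: the number of fixed points of the iterative thresholding algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Ye proved linear convergence of the iterative thresholding algorithm for $L_{2/3}$ regularization (the $L_{2/3}$ algorithm) under a step size condition that allows at most one fixed point with a given sign vector. In this paper, we ask how many fixed points there are without this condition. We show that the largest number for an $m\times N$ matrix with $m\le N$ is $2^N\,\Theta(N/m)^{m-1}$ up to a constant factor. For each individual matrix, the largest number equals a count of regions of hyperplane arrangements, up to a factor $3^{\operatorname{rank}A}$. For generic data and a small regularization parameter, we find the exact number. The value $3^N$ given by the separable problem is an upper bound if and only if $N\le2$, and it can be exceeded by an exponential factor. In contrast, each support carries at most one local minimizer.

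*Keywords:* $L_{2/3}$ regularization, Iterative thresholding algorithm, Fixed point, Local minimizer, Hyperplane arrangement

## 1. Introduction

Given $A\in\mathbb R^{m\times N}$, $y\in\mathbb R^m$ and $\lambda>0$, the $L_{2/3}$ regularization problem is

$$\min_{x\in\mathbb R^N}\Big\{C_\lambda(x)=\|y-Ax\|_2^2+\lambda\sum_{i=1}^N|x_i|^{2/3}\Big\}.\tag{1}$$

Its thresholding function has a closed form [1, 2], which yields a simple iterative method, the $L_{2/3}$ algorithm. Zhang and Ye [3] showed that, for a step size $\mu<\|A\|_2^{-2}$, the iterates settle on a support $I$, and that they converge linearly to a local minimizer if

$$\mu\,\sigma_{\min}(A_I^TA_I)>1/3.\tag{2}$$

Their key step is that, under Eq.(2), the equations for a limit point have only one solution with the given signs. This condition is restrictive. If the columns of $A$ have unit length, then $\|A\|_2^2\ge N/m$, so Eq.(2) cannot hold when $N\ge3m$.

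Convergence itself does not require Eq.(2), by the Kurdyka–Łojasiewicz theory [4, 5]; see also [6] for an approach through algebraic geometry. Much less is known about the number of possible limits. Chen et al. [7] stated that $L_q$ regularization ($0<q<1$) has finitely many local minimizers. Hu et al. [8] pointed out that the argument rests on an unproved uniqueness assertion for each support. They proved uniqueness for each sign vector instead, which gives at most $3^N$ local minimizers. Yukawa and Amari [9] studied paths of stationary points, and Woodworth and Chartrand [10] argued that the stationary points of a related penalty cannot form a continuum. For $L_0$ models, local minimizers and saddle points were studied in [11, 12]. These works do not count the fixed points of the $L_{2/3}$ algorithm. We therefore consider two questions:

(i) how many fixed points the algorithm can have when Eq.(2) is dropped;

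(ii) whether coupling the variables can produce more fixed points than the $3^N$ of the separable problem.

For (i), we give upper and lower bounds for every matrix (Theorem 1) and an exact count for small $\lambda$ (Theorem 2). Together they determine the worst case in terms of $m$ and $N$ (Corollary 1). The exponent $2/3$ matters here: since the real cube root is odd, a single system of rational equations describes all sign vectors on a support. For (ii), the answer is yes exactly when $N\ge3$ (Theorem 4). The excess does not come from local minimizers, because there is at most one on each support (Theorem 3). This proves the assertion questioned in [8] and replaces $3^N$ by the sharp bound $2^N$.

Several ideas come from earlier work. The partial fraction reduction by broken circuits is known from the study of reciprocals of linear forms [13, 14], and related methods give the degree of the central curve in linear programming [15]. The correspondence between critical points and bounded regions is modeled on Varchenko's theorem for logarithmic potentials [16]. For equality constrained $L_q$ minimization, local minimizers were identified with basic solutions in [17].

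Section 2 recalls the algorithm and rewrites its fixed point equations. Section 3 proves the general bounds, and Section 4 gives the exact count. Section 5 makes the comparison with the separable problem, and Section 6 concludes.

We use the following notation. The columns $A_i$ of $A$ are assumed to be nonzero, since a zero column is never active at a fixed point. We put $\ell_i(r)=A_i^Tr$. For an index set $S$, $A_S$ is the corresponding submatrix, $V_S$ is its column space, and $P_S$ is the orthogonal projection onto $V_S$. The identity matrix is $\mathbf E$, and $\psi(t)=1/\sqrt[3]{t}$ for real $t\ne0$. We call $y$ *generic* if $P_Sy\notin V_{S'}$ whenever $V_{S'}\subsetneq V_S$. This excludes only finitely many proper subspaces of $\mathbb R^m$.

## 2. Iterative thresholding algorithm

### 2.1. The $L_{2/3}$ algorithm and its fixed points

Throughout, let

$$\varepsilon=\lambda/3,\qquad \eta=(\varepsilon\mu)^{3/4},\qquad 0<\mu<\|A\|_2^{-2}.$$

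The thresholding function satisfies $h(t)=0$ for $|t|\le2\eta$. For $|t|>2\eta$, $h(t)$ is the unique $x$ with $|x|>\eta$ and $x+\varepsilon\mu\psi(x)=t$ (see [2] and [3, Lemmas 1 and 2]). With $H$ acting as $h$ on each component, the $L_{2/3}$ algorithm is

$$x^{(n+1)}=H\big(x^{(n)}-\mu A^T(Ax^{(n)}-y)\big).\tag{3}$$

We call $x$ *stationary* if its residual $r=y-Ax$ satisfies

$$\ell_i(r)=\varepsilon\psi(x_i),\qquad i\in I=\operatorname{supp}(x).\tag{4}$$

In particular, $0$ is stationary. Every limit point of the algorithm is stationary [3, Lemma 3].

**Lemma 1.** *A vector $x$ with support $I$ is a fixed point of Eq.(3) if and only if it is stationary, $|x_i|>\eta$ for $i\in I$, and $\mu|\ell_i(r)|\le2\eta$ for $i\notin I$. Consequently,*

*(1) a fixed point satisfies $|\ell_i(r)|\le2\eta/\mu$ for all $i$;*

*(2) each stationary point is a fixed point for all sufficiently small $\mu$.*

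**Proof.** The fixed point equations are $x_i=h(x_i+\mu\ell_i(r))$, so the equivalence follows from the definition of $h$. For $i\in I$ we have $|\ell_i(r)|<\varepsilon\eta^{-1/3}=\eta/\mu$, which gives (1). As $\mu\to0$, we have $\eta\to0$ and $\eta/\mu\to\infty$, which gives (2). ∎

On the support $I$, the Hessian of $C_\lambda$ is $2(G-D(x))$, where

$$G=A_I^TA_I,\qquad D(x)=\frac{\varepsilon}{3}\operatorname{diag}\big(|x_i|^{-4/3}\big)_{i\in I}.$$

By [8, Theorem 3.2], a nonzero $x$ is a local minimizer if and only if it is stationary and $G\succ D(x)$. The origin is always a local minimizer [8, Lemma 3.1].

### 2.2. The residual equation

Eq.(4) says that $x_i=\varepsilon^3\ell_i(r)^{-3}$. Hence the stationary points with support $I$ correspond bijectively to the real solutions of

$$r-y+\varepsilon^3\sum_{i\in I}\frac{A_i}{\ell_i(r)^3}=0,\qquad \ell_i(r)\ne0\ \ (i\in I).\tag{5}$$

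For a sign vector $\omega\in\{-1,0,1\}^N$, define

$$K_\omega=\{s\in\mathbb R^m:\ \omega_i\ell_i(s)>0\text{ for all }i\in\operatorname{supp}(\omega)\}.$$

Let $R(I)$ be the number of $\omega$ with support $I$ and $K_\omega\neq\emptyset$. This is the number of regions into which the hyperplanes $\ell_i=0$, $i\in I$, cut $\mathbb R^m$. Put $R(A)=\sum_IR(I)$. If the columns of $A$ are independent, then $R(A)=3^N$.

A *circuit* of $I$ is a minimal subset of $I$ whose columns are dependent. Removing its least element gives a *broken circuit*. Let $\mathcal B(I)$ be the family of subsets of $I$ that contain no broken circuit. Each member of $\mathcal B(I)$ has independent columns, and the theorems of Whitney and Zaslavsky [18] give

$$|\mathcal B(I)|=R(I).\tag{6}$$

## 3. Bounds on the number of fixed points

We need three lemmas. The first allows us to apply Bézout's inequality to Eq.(5).

**Lemma 2.** *Eq.(5) has finitely many solutions $r\in\mathbb C^m$.*

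**Proof.** Let $r$ be a solution and let $S=\{i\in I:|\ell_i(r)|\le1\}$. Extend $P_S$ linearly to $\mathbb C^m$. With $^+$ denoting the pseudoinverse,

$$P_Sr=(A_S^T)^+A_S^Tr,\qquad (\mathbf E-P_S)r=(\mathbf E-P_S)\Big(y-\varepsilon^3\sum_{i\in I\setminus S}A_i\ell_i(r)^{-3}\Big).$$

Both right sides are bounded independently of $r$, and there are finitely many choices of $S$. Thus the solution set is bounded. It is also constructible, so by Chevalley's theorem each of its coordinate projections is finite or cofinite in $\mathbb C$. Being bounded, each projection is finite. ∎

**Lemma 3.** *Suppose that $\operatorname{rank}A_I=m$. The variety*

$$X=\{(r,z)\in\mathbb C^m\times\mathbb C^I:\ z_i\ell_i(r)^3=1\text{ for }i\in I\}$$

*has degree at most $\sum_{S\in\mathcal B(I)}3^{|S|}$.*

**Proof.** The variety $X$ is a graph over a nonempty Zariski open subset of $\mathbb C^m$, so it is irreducible of dimension $m$. Let $L_n$ be the space of restrictions to $X$ of polynomials of degree at most $n$. The Hilbert polynomial of $X$ gives

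$$\dim L_n=\deg(X)\,\frac{n^m}{m!}+O(n^{m-1}).\tag{7}$$

Regarded as a space of functions of $r$, $L_n$ lies in the span $W_n$ of the functions

$$f=p(r)\prod_{i\in I}\ell_i(r)^{-\alpha_i},\qquad \deg p+\frac13\sum_{i\in I}\alpha_i\le n,\tag{8}$$

where $p$ is a polynomial and the $\alpha_i$ are nonnegative integers.

For each $S\in\mathcal B(I)$, complete $(\ell_i)_{i\in S}$ to a coordinate system by a list $t^S$ of $m-|S|$ linear forms. Call $f$ in Eq.(8) *reduced* if $S=\operatorname{supp}(\alpha)$ belongs to $\mathcal B(I)$ and $p$ is a monomial in $t^S$. We show that the reduced functions span $W_n$, by lexicographic induction on $(\sum_i\alpha_i,\ \sum_ii\alpha_i)$.

Suppose first that $\operatorname{supp}(\alpha)$ contains a broken circuit $C\setminus\{j\}$, where $j=\min C$. Writing $\ell_j=\sum_{i\in C\setminus\{j\}}\gamma_i\ell_i$, we get

$$f=\sum_{i\in C\setminus\{j\}}\gamma_i\,f\,\ell_i/\ell_j.$$

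Each term has the form of Eq.(8), with the same $\sum_i\alpha_i$ and a smaller $\sum_ii\alpha_i$.

Otherwise $S=\operatorname{supp}(\alpha)\in\mathcal B(I)$. Write $p=p_0(t^S)+\sum_{i\in S}\ell_ip_i$, where $p_0$ and the $p_i$ have degree at most $\deg p$. The term with $p_0$ is a combination of reduced functions. In each other term a factor $\ell_i$ cancels, which lowers $\sum_i\alpha_i$. This completes the induction.

The reduced functions with a given $S$ are indexed by lattice points of a simplex of volume $3^{|S|}n^m/m!$. Therefore

$$\dim L_n\le\sum_{S\in\mathcal B(I)}3^{|S|}\,\frac{n^m}{m!}+O(n^{m-1}),$$

and comparison with Eq.(7) proves the lemma. ∎

The third lemma produces real solutions.

**Lemma 4.** *Let $y$ be generic, let $F\subseteq I$, and let $\tau$ be a sign vector with support $F$ and $K_\tau\ne\emptyset$. Put $w^*=y-P_Fy$. Assume that*

$$P_Fy=\sum_{i\in F}t_i\tau_iA_i\ \text{ with all }t_i\ge0,\qquad \ell_i(w^*)\neq0\ \text{ for }i\in I\setminus F.$$

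*Then*

*(1) the equation $\sum_{i\in F}A_i\ell_i(s)^{-3}=P_Fy$ has exactly one solution $s^*$ in $K_\tau\cap V_F$;*

*(2) for small $\varepsilon>0$, Eq.(5) has exactly one solution $r=w+\varepsilon s$ with $(w,s)$ in a fixed neighborhood of $(w^*,s^*)$ in $V_F^\perp\times V_F$, and $(w,s)\to(w^*,s^*)$ as $\varepsilon\to0$.*

**Proof.** (1) The solutions are the critical points of

$$\varphi(s)=s^TP_Fy+\frac12\sum_{i\in F}\ell_i(s)^{-2}$$

on the convex set $K_\tau\cap V_F$. The Hessian of $\varphi$ is positive definite on $V_F$. Since $y$ is generic, the columns with $t_i>0$ span $V_F$. Hence, on this set,

$$s^TP_Fy=\sum_{i\in F} t_i|\ell_i(s)|\ge c\|s\|_2$$

for some $c>0$. So $\varphi$ tends to $+\infty$ at the boundary and at infinity, and it has exactly one critical point. (If $F=\emptyset$, then $s^*=0$.)

(2) Substituting $r=w+\varepsilon s$ into Eq.(5) gives

$$w+\varepsilon s-y+\sum_{i\in F}\frac{A_i}{\ell_i(s)^3}+\varepsilon^3\sum_{i\in I\setminus F}\frac{A_i}{\ell_i(w+\varepsilon s)^3}=0.$$

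The left side is smooth near $(w,s,\varepsilon)=(w^*,s^*,0)$ and vanishes there. Its derivative in $(w,s)$ at that point is the identity on $V_F^\perp$ and $-\nabla^2\varphi(s^*)$ on $V_F$. The implicit function theorem gives the result. ∎

Let $M(A)$ denote the largest number of fixed points of Eq.(3) over all $y$, $\lambda$ and $\mu$.

**Theorem 1.** *Let $A\in\mathbb R^{m\times N}$ and $I\subseteq\{1,\dots,N\}$.*

*(1) For all $y$ and $\lambda$, at most $\sum_{S\in\mathcal B(I)}3^{|S|}$ stationary points have support $I$.*

*(2) For generic $y$ and small $\lambda$, at least $R(I)$ stationary points have support $I$.*

*(3) $R(A)\le M(A)\le\min\{3^{\operatorname{rank}A}R(A),\ 5^N\}$.*

**Proof.** (1) The case $I=\emptyset$ is trivial. Otherwise, Eq.(5) forces $(\mathbf E-P_I)r=(\mathbf E-P_I)y$. Replacing $\mathbb R^m$ by $V_I$ and $y$ by $P_Iy$, we may assume that $\operatorname{rank}A_I=m$. The complex solutions of Eq.(5) then correspond to the points of $X$ on the affine subspace $r+\varepsilon^3A_Iz=y$. This intersection is finite by Lemma 2. By Bézout's inequality [19], a finite intersection of $X$ with an affine subspace has at most $\deg X$ points. Now apply Lemma 3.

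(2) Let $\omega$ have support $I$ and $K_\omega\ne\emptyset$. Let $w^*$ be the point of the closure of $K_\omega$ nearest to $y$, and put $F=\{i\in I:\ell_i(w^*)=0\}$. The optimality conditions give

$$y-w^*=-\sum_{i\in F}t_i\omega_iA_i,\qquad t_i\ge0.$$

Since $w^*\perp V_F$, we have $y-w^*=P_Fy$. Let $\tau$ equal $-\omega$ on $F$ and zero elsewhere. Then $K_\tau\supseteq-K_\omega$ is nonempty, so Lemma 4 gives a solution $r$ of Eq.(5) that tends to $w^*$.

For small $\varepsilon$, the sign of $\ell_i(r)$ is $-\omega_i$ on $F$ and $\omega_i$ on $I\setminus F$. The limit $w^*$ determines $F$, and these signs then determine $\omega$. Hence different $\omega$ give different solutions for small $\varepsilon$.

(3) The lower bound follows from (2) and Lemma 1 (2). By Eq.(6), the bound in (1) is at most $3^{\operatorname{rank}A}R(I)$. It is also at most $4^{|I|}$. Summing over $I$ completes the proof. ∎

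## 4. Exact number for a small regularization parameter

The lower bound in Theorem 1 uses small step sizes. We now fix an arbitrary step size. The coordinate hyperplanes divide the solution space of $Ax=y$ into the sets

$$Q_\omega=\{x:\ Ax=y,\ \operatorname{sign}(x)=\omega\}.$$

We call $Q_\omega$ a *bounded cell* if it is nonempty and bounded.

**Theorem 2.** *Let $\operatorname{rank}A=m$, let $y$ be generic, and fix $\mu$. For all sufficiently small $\lambda$,*

*(1) the map $x\mapsto Q_{\operatorname{sign}(x)}$ is a bijection from the fixed points onto the bounded cells;*

*(2) at the fixed point belonging to $Q_\omega$, the matrix $G-D(x)$ is nonsingular and has exactly $\dim Q_\omega$ negative eigenvalues. In particular, this point is a local minimizer if and only if $Q_\omega$ is a single point.*

**Proof.** (1) Suppose that $Q_\omega\neq\emptyset$, and let $I=\operatorname{supp}(\omega)$. Since $y$ is generic, $V_I=\mathbb R^m$. The set $Q_\omega$ is bounded if and only if no nontrivial nonnegative combination of the vectors $\omega_iA_i$, $i\in I$, vanishes. By Gordan's theorem, this is equivalent to $K_\omega\ne\emptyset$.

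For a bounded cell, we may therefore apply Lemma 4 with $F=I$ and $\tau=\omega$. We obtain a stationary point with sign vector $\omega$ such that

$$r=O(\varepsilon),\qquad x_i\to\ell_i(s^*)^{-3}\neq0\quad(i\in I).\tag{9}$$

Since $\eta\to0$ and $\varepsilon/\eta\to0$, it is a fixed point for small $\varepsilon$, by Lemma 1.

Suppose that there are other fixed points $x^n$, with residuals $r^n$, for a sequence $\varepsilon_n\to0$. We may assume that they share a sign vector $\omega$, with support $I$. By Lemma 1 (1), $r^n\to0$, so $Ax^n\to y$. By Eq.(4), $r^n\in K_\omega$, so we can fix some $s_0\in K_\omega$. The identity

$$\sum_{i\in I}|x_i^n|\,|\ell_i(s_0)|=s_0^TAx^n$$

shows that $\{x^n\}$ is bounded. Passing to a subsequence, $x^n\to\bar x$ with $A\bar x=y$.

Put $s^n=r^n/\varepsilon_n$. Then $\ell_i(s^n)=\psi(x_i^n)$ converges for every $i\in\operatorname{supp}(\bar x)$. The corresponding columns span $\mathbb R^m$ because $y$ is generic, so $s^n$ converges to some $\bar s$. Taking limits in $x_i^n\ell_i(s^n)^3=1$ gives $\bar x_i\ell_i(\bar s)^3=1$ for all $i\in I$.

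Thus $\bar x\in Q_\omega$ and $\bar s\in K_\omega$, so $Q_\omega$ is a bounded cell. Lemma 4 (1) gives $\bar s=s^*$. By Lemma 4 (2), for large $n$ the point $x^n$ is the one constructed above, which is a contradiction.

(2) By Eq.(9), $D(x)\to0$. Since $G$ has rank $m$, the matrix $G-D(x)$ has at least $m$ positive eigenvalues for small $\varepsilon$. It is negative definite on $\ker A_I$, which has dimension $|I|-m=\dim Q_\omega$. This accounts for all its eigenvalues. ∎

We can now answer question (i) in terms of the dimensions.

**Corollary 1.** *Let $1\le m\le N$.*

*(1) For all $A\in\mathbb R^{m\times N}$, $y$, $\lambda$ and $\mu$, the number of fixed points is at most $2^{N+2}(9N/m)^{m-1}$.*

*(2) Suppose that every $m$ columns of $A$ are independent and that $y$ is generic. For every $\mu$ and all sufficiently small $\lambda$, the number of fixed points is exactly*

$$\sum_{k=m}^N\binom Nk\binom{k-1}{m-1},$$

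*which is at least $2^{N-1}\big(N/(2m)\big)^{m-1}$. Exactly $\binom Nm$ of them are local minimizers.*

**Proof.** (1) Let $|I|=k\ge1$. The least element of $I$ lies in no broken circuit, so adding or removing it preserves membership in $\mathcal B(I)$. Members of $\mathcal B(I)$ have at most $m$ elements. Hence

$$\sum_{S\in\mathcal B(I)}3^{|S|}\le4\sum_{j<m}\binom kj3^j,$$

and this also holds for $k=0$. Since $\sum_k\binom Nk\binom kj=\binom Nj2^{N-j}$, Theorem 1 bounds the total by

$$2^{N+2}\sum_{j<m}\binom Nj\Big(\frac32\Big)^j.$$

The last sum equals $1$ if $m=1$. If $m\ge2$, it is at most $\big(\frac{3eN}{2(m-1)}\big)^{m-1}\le(9N/m)^{m-1}$.

(2) There are no cells with support of size less than $m$. If $|I|=k\ge m$, the $k$ coordinate hyperplanes are in general position in the $(k-m)$-dimensional space $A_Ix_I=y$. They therefore form $\binom{k-1}{k-m}$ bounded regions [18]; for $k=m$ this is a single point. Theorem 2 gives both counts. Finally, $\binom{k-1}{m-1}\ge\frac mN\binom km$, so the sum is at least

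$$\binom{N-1}{m-1}2^{N-m}\ge(N/m)^{m-1}2^{N-m}.\qquad∎$$

**Remark 1.** For fixed $m$, the worst case thus has order $2^NN^{m-1}$, and a large step size does not reduce this order. In Corollary 1 (2), only an exponentially small fraction of the fixed points are then local minimizers.

## 5. Comparison with the separable problem

### 5.1. Local minimizers

The next lemma combines the subtraction argument of [3] with the convexity used in [8]. It needs no assumption on the signs or on the step size.

**Lemma 5.** *Among the stationary points with a given nonempty support $I$, at most one satisfies $G\succeq D(x)$, and at most one satisfies $G\preceq D(x)$.*

**Proof.** Let $\phi(t)=\operatorname{sign}(t)|t|^{-p}$ with $p>0$. For distinct nonzero $a$ and $b$,

$$-(a-b)\big(\phi(a)-\phi(b)\big)<\tfrac12(a-b)^2\big(|\phi'(a)|+|\phi'(b)|\big).\tag{10}$$

Indeed, if $ab<0$, the left side is negative. If $ab>0$, this is the trapezoid inequality for the strictly convex function $|\phi'|$.

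Let $x\ne x'$ be stationary with support $I$, and put $d=x_I-x'_I$. Eq.(4) and Eq.(10) with $p=1/3$ give

$$d^TGd=-\varepsilon\sum_{i\in I}d_i\big(\psi(x_i)-\psi(x_i')\big)<\tfrac12d^T\big(D(x)+D(x')\big)d.$$

So $G\succeq D(x)$ and $G\succeq D(x')$ cannot both hold.

Next, let $v=r-r'$ be the difference of the residuals. We have $D(x)^{-1}=3\varepsilon^3\operatorname{diag}(\ell_i(r)^{-4})$, and $\ell_i(v)\ne0$ for some $i\in I$. Eq.(5) and Eq.(10) with $p=3$ give

$$\|v\|_2^2=-\varepsilon^3\sum_{i\in I}\ell_i(v)\big(\ell_i(r)^{-3}-\ell_i(r')^{-3}\big)<\tfrac12v^TA_I\big(D(x)^{-1}+D(x')^{-1}\big)A_I^Tv.$$

The condition $G\preceq D(x)$ is equivalent to $A_ID(x)^{-1}A_I^T\preceq\mathbf E$. Hence it cannot hold at both points. ∎

**Theorem 3.** *(1) Each support carries at most one local minimizer of Eq.(1).*

*(2) The number of local minimizers is at most the number of independent sets of columns of $A$, including the empty set. Equality holds for generic $y$ and small $\lambda$.*

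*(3) If $\mu\sigma_{\min}(A_I^TA_I)\ge1/3$, then at most one fixed point has support $I$.*

**Proof.** A nonzero local minimizer satisfies $G\succ D(x)\succ0$, so its columns are independent. Lemma 5 now gives (1) and the bound in (2).

If $A_I$ has independent columns and $y$ is generic, then $G^{-1}A_I^Ty$ has no zero component. By the implicit function theorem, for small $\varepsilon$ the equation $Gx_I+\varepsilon\psi(x_I)=A_I^Ty$ has a solution near this vector, where $\psi$ acts componentwise. This solution satisfies $G\succ D(x)$, which proves equality in (2).

At a fixed point, $|x_i|>\eta$ implies $D(x)\prec(3\mu)^{-1}\mathbf E$. Thus (3) also follows from Lemma 5. ∎

**Remark 2.** The constant $1/3$ in (3) is sharp. Let $A=\mathbf E$ and $\mu<1/3$. On $(0,\infty)$, the function $t+\varepsilon\psi(t)$ has its minimum at $(\varepsilon/3)^{3/4}>\eta$. Choose each $y_i$ strictly between the minimum value and the value $\eta+\eta/\mu$ at $\eta$. Then $t+\varepsilon\psi(t)=y_i$ has two roots greater than $\eta$, and $\mu y_i<2\eta$. By Lemma 1, there are $2^{|I|}$ fixed points on every support $I$, and $3^N$ in all.

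### 5.2. More than $3^N$ fixed points

For a matrix with independent columns, the lower bound in Theorem 1 is the separable value $3^N$. We now show when this value can be exceeded.

**Theorem 4.** *(1) If $|I|\le2$, at most $2^{|I|}$ stationary points have support $I$. Hence $M(A)\le3^N$ for $N\le2$.*

*(2) There is an invertible $3\times3$ matrix with $M(A)\ge29$.*

*(3) For every $N\ge3$, there is an invertible $N\times N$ matrix with*

$$M(A)\ge(29/27)^{\lfloor N/3\rfloor}\,3^N.$$

**Proof.** (1) If $\operatorname{rank}A_I=1$, Eq.(5) reduces to a scalar equation $t+ct^{-3}=y_0$ with $c>0$. Its roots have the sign of $y_0$. The left side is odd and strictly convex on $(0,\infty)$, so there are at most two roots.

Now let $|I|=2$ and $G\succ0$. If $G$ is diagonal, the equations separate and there are at most four solutions. Otherwise, consider the maps

$$\Phi_t(x)=Gx+\varepsilon\psi(x)-tA_I^Ty,\qquad x\in(\mathbb R\setminus\{0\})^2,\quad 0\le t\le1.$$

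At a zero, $x^TGx\le t\,x^TA_I^Ty$, so $x$ is bounded. The equation then bounds $\psi(x)$. Thus all zeros lie in one compact subset of the domain. The map $\Phi_0$ has no zeros, because $x^T\Phi_0(x)>0$. The zeros of $\Phi_1$ are isolated by Lemma 2, and homotopy invariance of the degree shows that their indices sum to zero.

The Jacobian $G-D(x)$ has a nonzero off-diagonal entry. Near each zero we can therefore use one component of $\Phi_1$ as a coordinate, which reduces the index, up to sign, to that of a scalar function. So each index is $-1$, $0$ or $1$. By Lemma 5, at most two zeros have a semidefinite Jacobian. All other zeros have a negative Jacobian determinant and index $-1$, so there are at most two of those. This gives at most four zeros.

(2) The proof is given in Appendix A, with $\lambda=3$.

(3) For a block diagonal matrix, the set of stationary points is the product of the sets for the blocks. Take $\lfloor N/3\rfloor$ copies of the example in (2), complete them with scalar blocks from Remark 2 with $\lambda=3$, and apply Lemma 1 (2). ∎

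**Remark 3.** Since $R(A)=3^N$ in Theorem 4 (3), the factor $3^{\operatorname{rank}A}$ in Theorem 1 cannot be replaced by a subexponential function of the rank. The exponential excess also occurs for any prescribed value of $\mu\|A\|_2^2$ in $(0,1)$. To arrange this, take $\mu$ small and append one scalar block with a suitably large entry and zero data.

## 6. Conclusion

We have counted the fixed points of the $L_{2/3}$ algorithm without the step size condition of [3]. Their largest number is $2^N\Theta(N/m)^{m-1}$ up to a constant factor, and for each matrix it lies between $R(A)$ and $3^{\operatorname{rank}A}R(A)$. For generic data and small $\lambda$, they correspond exactly to the bounded cells of the solution space of $Ax=y$. Coupling the variables cannot create more local minimizers than the separable problem has, but it can create exponentially more fixed points.

The best constants remain open. In particular, the exponential growth rate for square matrices lies between $29^{1/3}\approx3.07$ and $5$, and we have not determined it.

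## Appendix A. The proof of Theorem 4 (2)

**Proof.** By Lemma 1 (2), it suffices to find 29 stationary points. Let $\lambda=3$, so that $\varepsilon=1$, and put

$$g=\tfrac25,\qquad \theta=6g^2=\tfrac{24}{25},\qquad f(x)=x+\psi(x),\qquad x_0=3^{-3/4}.$$

The function $f$ is odd. On $(0,\infty)$ it is strictly convex, with minimum $f(x_0)=4x_0$. For $|t|>4x_0$, the equation $f(x)=t$ therefore has two roots $u(t)$ and $v(t)$, which are smooth in $t$ and satisfy $|u|<x_0<|v|$. As $|t|\to\infty$, we have $u(t)\to0$ and $v(t)-t\to0$.

For $t>4x_0$, define

$$\kappa(t)=t-\theta\big(u(t)+v(t)\big).$$

As $t\downarrow4x_0$, $\kappa(t)\to2.08\,x_0>0.9$. Since $v(8.5)=8$, we have $\kappa(8.5)<0.82$. Also $\kappa(t)\to\infty$ as $t\to\infty$. By Sard's theorem, we can fix a regular value $\beta\in(0.82,0.9)$ of $\kappa$. Then $\kappa(t)=\beta$ has at least two roots, and they are simple.

For small $\delta>0$, choose a square matrix $A$ and a vector $y$ with

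$$A^TA=\begin{pmatrix}1&0&g\delta^2\\0&1&g\delta^2\\g\delta^2&g\delta^2&\delta^4/2\end{pmatrix},\qquad A^Ty=\begin{pmatrix}\beta+g/\delta\\ \beta+g/\delta\\3\delta/2\end{pmatrix}.$$

This is possible because $2g^2<1/2$, so the displayed matrix is positive definite. Write $x_3=\xi/\delta^3$. Eq.(4) becomes

$$f(x_i)=\beta+g(1-\xi)/\delta\qquad\text{if }i\in\{1,2\}\text{ and }x_i\ne0,\tag{A.1}$$

$$\xi/2+\psi(\xi)-3/2+g\delta(x_1+x_2)=0\qquad\text{if }\xi\ne0.\tag{A.2}$$

We construct three families of solutions.

*Nine points with $\xi=0$.* Let $t=\beta+g/\delta$, and choose each of $x_1,x_2$ from $\{0,u(t),v(t)\}$.

*Nine points with $\xi$ away from $0$ and $1$.* Let $t=\beta+g(1-\xi)/\delta$, and again choose each of $x_1,x_2$ from $\{0,u(t),v(t)\}$. Suppose that $v$ is chosen $j$ times. As $\delta\to0$, the left side of Eq.(A.2) converges, uniformly on compact subsets of $(0,\infty)\setminus\{1\}$, to

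$$\varphi_j(\xi)=\xi/2+\psi(\xi)-3/2+jg^2(1-\xi).$$

This function is strictly convex and tends to $+\infty$ at both ends of $(0,\infty)$. Moreover,

$$\varphi_j(1)=0,\qquad \varphi_j'(1)=\tfrac16-\tfrac{4j}{25}\neq0\quad(j=0,1,2).$$

So $\varphi_j$ has a second zero $\xi_j\ne1$, at which it changes sign. By the intermediate value theorem, for small $\delta$ each of the nine choices gives a solution with $\xi$ near $\xi_j$. These solutions are distinct because $0<|u|<x_0<|v|$.

*Eleven points with $\xi$ near $1$.* Put $\xi=1-\delta s$ and divide Eq.(A.2) by $\delta$. The system extends smoothly to $\delta=0$, where it reads $f(x_i)=\beta+gs$ and $s/6=g(x_1+x_2)$. Eliminating $s$ gives

$$f(x_i)-\theta(x_1+x_2)=\beta\qquad\text{if }i\in\{1,2\}\text{ and }x_i\neq0.\tag{A.3}$$

By the implicit function theorem, a solution of Eq.(A.3) persists for small $\delta$ if its Jacobian with respect to the nonzero variables is nonsingular. There are at least eleven such solutions.

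(a) The point $(0,0)$ gives one.

(b) If exactly one variable is nonzero, the equation is $x/25+\psi(x)=\beta$. The left side is strictly convex on $(0,\infty)$, tends to $+\infty$ at both ends, and equals $0.82<\beta$ at $x=8$. So there are two simple roots. The two choices of the variable give four solutions.

(c) If $x_1=x_2=x\neq0$, the equation is $\psi(x)-\frac{23}{25}x=\beta$, which has one root on each half-line. The Jacobian has eigenvalues $f'(x)-2\theta<0$ and $f'(x)$. The latter vanishes only at $x=\pm x_0$, which would force $|\beta|=2.08\,x_0>0.9$. This gives two solutions.

(d) Each root of $\kappa(t)=\beta$ gives the solutions $(u(t),v(t))$ and $(v(t),u(t))$. Their Jacobian determinant is

$$f'(u)f'(v)-\theta\big(f'(u)+f'(v)\big)=f'(u)f'(v)\,\kappa'(t)\ne0.$$

This gives at least four solutions.

For small $\delta$, the three families are separated by their values of $\xi$. Hence there are at least $9+9+11=29$ stationary points. ∎
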